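# The Optimal Rate of a Trainable Optimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

A trainable optimizer fits a model of the full gradient while it minimizes the loss. We determine how much this can gain on non-convex problems. Suppose the gradient lies in a ball of a Hilbert space of Lipschitz vector fields, such as a two-layer network of any width with a trained output layer. We give a single-loop method that finds an $\epsilon$-stationary point with $O(\epsilon^{-10/3})$ independent stochastic gradients, where optimizers without a model need $\Omega(\epsilon^{-4})$. With exact gradients, a variant lowers the cost from $\epsilon^{-2}$ to $\epsilon^{-4/3}$. With smoothness of order $p$, the stochastic exponent falls from $3+1/p$ to $3+1/(2p+1)$. The bounds allow misspecification, do not depend on the dimension or the number of optimizer variables, and are optimal up to constants. For a general parameter norm, training lowers the exponent for every model if and only if the parameter space is superreflexive.

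## 1 Introduction

Most training algorithms minimize a loss $F:\mathbb R^d\to\mathbb R$ by steps
$$w_{t+1}=w_t-\gamma_t\widehat G_t,$$
where $\widehat G_t$ is built from stochastic gradients by a fixed formula. Wang and Klabjan (2025) proposed learning this formula on the task being solved. Their Trainable Optimizer (TO) uses $\widehat G_t=A_tw_t+b_t$ and updates $(A_t,b_t)$ by gradient steps on the squared prediction error. They obtain the rate $O(1/t)$ for strongly convex losses and $O(1/\log T)$ for non-convex losses.

Neither rate improves on SGD, so the question behind the method remains: *does training the optimizer reduce the number of gradients needed, and by how much?* For strongly convex losses the exponent cannot improve, since estimating a Gaussian mean already forces the rate $1/t$. We therefore study non-convex losses, where the goal is a point with $\mathbb E\|\nabla F(\widehat w)\|\le\epsilon$.

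We answer the question for models that are linear in the optimizer variables and arbitrarily nonlinear in the weights. Only the norm of the optimizer variables is bounded. Their number may be infinite.

| Gradients | Smoothness | Without a model | With a trained Hilbert model |
|---|---|---|---|
| Exact | Lipschitz gradient | $\epsilon^{-2}$ | $\epsilon^{-4/3}$ |
| Stochastic | Lipschitz gradient | $\epsilon^{-4}$ | $\epsilon^{-10/3}$ |
| Stochastic | Lipschitz Hessian | $\epsilon^{-7/2}$ | $\epsilon^{-16/5}$ |
| Stochastic | Lipschitz $p$-th derivative | $\epsilon^{-3-1/p}$ | $\epsilon^{-3-1/(2p+1)}$ |

*Table 1: Optimal numbers of gradient calls. The last column, with upper and lower bounds, is proved here.*

The gain comes from combining two estimators. Momentum that averages over a path of length $h$ has bias of order $h$. Online regression on bounded features has error of order $K^{-1/2}$ after $K$ such averaging windows. Either bound alone gives $\epsilon^{-4}$. When the regression is trained to predict the *bias of the momentum*, the two errors multiply, leaving $hK^{-1/2}$.

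This paper contributes the following.

- We introduce Centered TO, which attains the stochastic rates in Table 1 and adapts to the accuracy of its model.
- We prove matching lower bounds for all randomized algorithms, even those that know the model class and have unlimited computation.
- We convert any online learner of gradient differences into an optimizer. For an unknown mixture of $N$ known smooth losses, this gives the nearly optimal cost $\epsilon^{-10/3}(\log N)^{1/3}$.
- We characterize the parameter spaces for which training always lowers the exponent.

Section 2 discusses earlier work. Section 3 gives the algorithms and theorems, and Section 4 concludes. The appendix contains the proofs.

## 2 Related Work

### 2.1 Learning to Optimize

Learned optimizers are usually trained offline on related tasks (Andrychowicz et al., 2016). Methods that learn during a single run include TO and online scaling (Zhang et al., 2026).

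Three lines of work are closest to ours. Woodworth, Mishchenko and Bach (2023) use a *given* proxy loss and replace the smoothness of the objective by that of its difference from the proxy. Here the proxy must be learned. Dong, Yang and Ma (2021) find local optima in nonlinear bandits by optimizing a model supplied by an online learner. They use function values and aim to avoid dependence on the dimension. Jiang, Jin and Mokhtari (2023) learn a Hessian approximation online, and Jiang, Mokhtari and Patitucci (2025) obtain $O(d^{1/4}\epsilon^{-13/8})$ exact gradients in this way when the Hessian is Lipschitz. We take from them the idea of controlling an optimizer through the regret of a curvature learner.

Our mixture learner is related to the use of multiplicative weights over a data universe by Hardt and Rothblum (2010). The link between online regret and Banach space geometry is developed by Srebro, Sridharan and Tewari (2011).

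### 2.2 Variance Reduction

SGD needs $O(\epsilon^{-4})$ gradients (Ghadimi and Lan, 2013). This rate and its exact-gradient counterpart are optimal for black-box smooth losses (Carmon et al., 2020; Arjevani et al., 2023). Our lower bounds use the gated chains and Bernoulli masking of these papers. The additional task is to place a whole family of hard functions inside a small ball of one linear model.

SPIDER and STORM reach $\widetilde O(\epsilon^{-3})$ (Fang et al., 2018; Cutkosky and Orabona, 2019), and SCSG reaches $O(\epsilon^{-10/3})$ (Lei et al., 2017). All three evaluate the same smooth sample at two points, which our oracle does not allow. Chayti and Jaggi (2026) learn predictors of momentum corrections from Hessian-vector products or gradient differences.

With independent samples, extrapolated queries exploit higher smoothness (Arnold et al., 2019; Cutkosky and Mehta, 2020). He (2024) reaches $\widetilde O(\epsilon^{-3-1/p})$ in this way. Our normalized step and momentum filter follow these works.

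## 3 Trainable Optimizer with Centered Features

### 3.1 The Centered TO Algorithm

For a field $V:\mathbb R^d\to\mathbb R^d$ and an integer $p\ge1$, let $[V]_p$ be the Lipschitz constant of $D^{p-1}V$ in operator norm. Thus $[V]_1$ is the Lipschitz constant of $V$.

A **model of order $p$** on a Banach space $X$ is a family $G_\theta(w)=\Phi(w)\theta$, where each $\Phi(w):X\to\mathbb R^d$ is bounded and linear, and
$$[G_\theta]_p\le\|\theta\|\qquad\text{for all }\theta\in X.$$
The fields $G_\theta$ need not be gradients. The optimizer knows $\Phi$.

For example, $G_A(w)=A\varphi(w)$ is a model of order one under the Frobenius norm whenever $\varphi$ is a 1-Lipschitz map into a Hilbert space. Taking $\varphi(w)=w$ gives the model of Wang and Klabjan. Taking a normalized hidden layer gives a two-layer ReLU network. Another example is $G_\theta=\nabla\theta$ on a reproducing kernel Hilbert space whose unit ball satisfies $[\nabla\theta]_p\le1$.

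Let $\lambda_0,\dots,\lambda_{p-1}$ be the Lagrange polynomials for the nodes $i/p$, $0\le i<p$. For $0<\beta\le1/2$, put
$$\omega_i=\lambda_i(0)+\frac{\lambda_i(\beta)-\lambda_i(0)}{\beta},\qquad \Lambda=2+\sum_i\max_{[0,1]}|\lambda_i'|.$$
Then $1+\sum_i|\omega_i|\le\Lambda$, and every polynomial $P$ of degree less than $p$ satisfies
$$P(\beta)=(1-\beta)P(0)+\beta\sum_i\omega_iP(i/p).\tag{1}$$
Throughout, normalizing the zero vector gives zero.

**Algorithm 1: Centered TO**

*Input:* $\alpha,\beta,h,T$. Set $w_1=0$, $\theta_1=0$ and $\bar\Phi_1=\Phi(0)$. Let $\bar g_1$ be the mean of $\lceil1/\beta\rceil$ stochastic gradients at $0$.

For $t=1,\dots,T$:

1. $\Psi_t\gets\Phi(w_t)-\bar\Phi_t$.
2. $\widehat G_t\gets\bar g_t+\Psi_t\theta_t$ and $u_t\gets-\widehat G_t/\|\widehat G_t\|$.
3. For $0\le i<p$, draw a stochastic gradient $g_{t,i}$ at $z_{t,i}=w_t+(i/p)hu_t$.
4. $\theta_{t+1}\gets\theta_t+\alpha\Psi_t^*(g_{t,0}-\widehat G_t)$.
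5. $\bar g_{t+1}\gets(1-\beta)\bar g_t+\beta\sum_i\omega_ig_{t,i}$.
6. $\bar\Phi_{t+1}\gets(1-\beta)\bar\Phi_t+\beta\sum_i\omega_i\Phi(z_{t,i})$.
7. $w_{t+1}\gets w_t+\beta hu_t$.

For $p=1$ there is one gradient per step, and the bars are ordinary exponential averages. With $G_A=A\varphi$, the method reads
$$\widehat G_t=\bar g_t+A_t(\varphi(w_t)-\bar\varphi_t),\qquad A_{t+1}=A_t+\alpha(g_t-\widehat G_t)(\varphi(w_t)-\bar\varphi_t)^\top.$$
For $\varphi(w)=w$, this is pseudo-linear TO with centered inputs, constant learning rates and normalized steps. Its cost per step is of the same order.

### 3.2 Analyses

**Assumption 3.1.**

1. $F(0)-\inf F\le\Delta$ and $[\nabla F]_1\le L$.
2. A call at $w$ uses fresh independent randomness and returns $g$ with $\mathbb Eg=\nabla F(w)$ and $\mathbb E\|g-\nabla F(w)\|^2\le\sigma^2$.
3. Some unknown $\theta^*$ satisfies $\|\theta^*\|\le B$ and $[\nabla F-G_{\theta^*}]_p\le\delta$.

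Every loss with $[\nabla F]_p<\infty$ satisfies Item 3 with $B=0$. A correctly specified model has $\delta=0$. Write
$$S=1+\frac{\sigma^2}{\epsilon^2},\qquad \kappa=\frac{L\Delta}{\epsilon^2},\qquad K^*=\left(\frac{B\Delta^p}{\epsilon^{p+1}}\right)^{\frac2{2p+1}}+\left(\frac{\delta\Delta^p}{\epsilon^{p+1}}\right)^{\frac1p}.$$
Constants $C_p$ depend only on $p$.

**Theorem 3.2.** *Let $X$ be a Hilbert space and let Assumption 3.1 hold. Run Algorithm 1 with*
$$\beta=\min\left\{\frac12,\frac{\epsilon^2}{(20\Lambda\sigma)^2}\right\},\qquad h=\frac{4\Delta}{\epsilon\beta T},\qquad \alpha=\frac{\beta}{\Lambda^2h^{2p}}.$$
*If $T\ge C_p\big(\kappa+S(1+K^*)\big)$, it makes $O_p(T)$ calls and satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(w_t)\|\le\epsilon,\qquad \frac1T\sum_{t=1}^T\mathbb E\|\widehat G_t-\nabla F(w_t)\|^2\le\epsilon^2.$$

A uniformly chosen iterate therefore meets the goal. The learning rates do not involve $B$ or $\delta$, so one run with budget $T$ obtains the guarantee for the best decomposition in Item 3. The choice $\theta^*=0$ shows that a useless model does not worsen the black-box rate.

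The next theorem shows that no other use of the model is better in the worst case.

**Theorem 3.3.** *Suppose $\min\{K^*,\kappa\}\ge C_p$. There are a dimension $d$ and a model of order $p$ on a finite-dimensional Hilbert space with the following property. Every randomized algorithm that guarantees $\mathbb E\|\nabla F(\widehat w)\|\le\epsilon$ under Assumption 3.1 needs a budget of*
$$\Omega_p\big(S\min\{K^*,\kappa\}\big)$$
*calls. This holds even if the algorithm knows the model and all the constants.*

Fix $B,L,\Delta,\sigma>0$ and $\delta=0$. For all small $\epsilon$, the two theorems give the optimal complexity
$$\Theta_p\left(\sigma^2(B\Delta^p)^{\frac2{2p+1}}\,\epsilon^{-3-\frac1{2p+1}}\right).$$
Setting $B=0$ and $\delta>0$ instead gives the exponent $3+1/p$. Thus a trained model of order $p$ is worth as much as black-box smoothness of order $2p+1$.

An optimizer that ignores the model cannot share this gain. Each hard function for $B=0$ is correctly specified by the one-dimensional model that its gradient spans.

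### 3.3 Variants of Centered TO

We now take $p=1$ and allow any class $\mathcal V$ of vector fields. In round $k$, an online learner outputs a field $V_k$. It then receives a linear loss
$$\ell_k(V)=\frac1h\langle u_k,V(z_k)-V(y_k)\rangle,\qquad \|u_k\|\le1,\quad\|z_k-y_k\|\le h.\tag{2}$$
It has regret $\operatorname{Reg}(K)$ if $\sum_{k\le K}(\ell_k(V_k)-\ell_k(V))\le\operatorname{Reg}(K)$ for every such sequence and every $V\in\mathcal V$.

The following variant centers the model at an anchor and takes many steps between oracle calls.

**Algorithm 2: Anchored TO**

*Input:* a learner, $h,J,b,K$. Set $y_1=0$.

For $k=1,\dots,K$:

1. Let $g_k$ be the mean of $b$ stochastic gradients at $y_k$.
2. Define $\widehat G_k(w)=g_k+V_k(w)-V_k(y_k)$.
3. From $y_k$, take $J$ steps $w\gets w-(h/J)\widehat G_k(w)/\|\widehat G_k(w)\|$, ending at $y_{k+1}$.
4. Choose $z_k$ uniformly among the $J$ starting points of these steps. Let $g_k'$ be the mean of $b$ stochastic gradients there.
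5. Let $u_k$ be the normalization of $\widehat G_k(z_k)-g_k'$, and give the loss (2) to the learner.

**Theorem 3.4.** *Assume Items 1 and 2 of Assumption 3.1, and suppose $[\nabla F-V^*]_1\le\delta$ for some $V^*\in\mathcal V$. Set $h=4\Delta/(\epsilon K)$, $J=\lceil2Lh/\epsilon\rceil$ and $b=1+\lceil(24\sigma/\epsilon)^2\rceil$. If*
$$K\ge\frac{32\Delta}{\epsilon^2}\left(\frac{\operatorname{Reg}(K)}K+\delta\right),$$
*then Algorithm 2 makes $O(KS)$ calls and $\frac1K\sum_k\mathbb E\|\nabla F(z_k)\|\le\epsilon$.*

This is the guarantee of SGD with the smoothness constant replaced by the average regret plus $\delta$. For a Hilbert model, online gradient descent has regret $B\sqrt K$, so $K=O(1+K^*)$ suffices. The class $\mathcal V=\{0\}$ gives $K=O(1+\kappa)$. Hence Theorem 3.3 is tight for $p=1$ at **every** noise level. With exact gradients and $\delta=0$, the optimal cost for small $\epsilon$ is $\Theta((B\Delta)^{2/3}\epsilon^{-4/3})$.

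Next, let $F=\sum_{n=1}^N\pi_nf_n$, where the losses $f_n$ are known and have $L$-Lipschitz gradients, while the probability vector $\pi$ is unknown. The $f_n$ could be earlier tasks. They could also be the losses of all possible data records, in which case $\log_2N$ is the length of one record in bits.

**Theorem 3.5.** *Under Items 1 and 2 of Assumption 3.1, an $\epsilon$-stationary point of such a mixture can be found with*
$$O\Big(S\big(1+\min\{\kappa,\ \kappa^{2/3}(\log N)^{1/3}\}\big)\Big)$$
*calls. For fixed $L,\Delta,\sigma$, small $\epsilon$ and $N\ge\epsilon^{-9}$, this is optimal in the worst case over the losses, up to powers of $\log(1/\epsilon)$.*

Finally, we ask which parameter norms make training useful. Fix $p=1$, $B=L=\Delta=1$, $\delta=0$ and any $\sigma\ge0$. Let $Q_X(\epsilon)$ be the supremum, over all dimensions and all models on $X$, of the optimal number of calls. Recall that $X$ is *superreflexive* if it has an equivalent uniformly convex norm.

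**Theorem 3.6.** *As $\epsilon\to0$, the following hold.*

1. *Every infinite-dimensional Banach space satisfies $Q_X(\epsilon)=\Omega(S\epsilon^{-4/3})$.*
2. *For $2\le q<\infty$, we have $Q_{\ell_q}(\epsilon)=\widetilde\Theta(S\epsilon^{-2q/(q+1)})$.*
3. *If $X$ is superreflexive, then $Q_X(\epsilon)=O(S\epsilon^{-2+\gamma})$ for some $\gamma>0$. Otherwise $Q_X(\epsilon)=\widetilde\Theta(S\epsilon^{-2})$, which is the cost of SGD.*

## 4 Conclusion

Training a norm-bounded gradient model during a single run lowers the exponent of non-convex optimization, however many variables the model has. For Hilbert norms, a centered form of the TO update attains the optimal stochastic rate at every order of smoothness. For general norms, superreflexivity decides whether a polynomial gain is guaranteed.

These results count oracle calls. Evaluating a large model can be expensive, and the mixture learner in particular takes time linear in $N$. The lower bounds are worst cases over models, so a particular model may allow faster rates. The exact-gradient complexity for $p\ge2$ is not determined here.

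## References

- Andrychowicz, M., et al. Learning to learn by gradient descent by gradient descent. *NeurIPS*, 2016.
- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Arnold, S., et al. Reducing the variance in online optimization by transporting past gradients. *NeurIPS*, 2019.
- Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge, 2006.
- Chayti, E. M. and Jaggi, M. Randomized momentum transport with cheap predictors. arXiv:2610.13789, 2026.
- Cutkosky, A. and Mehta, H. Momentum improves normalized SGD. *ICML*, 2020.
- Cutkosky, A. and Orabona, F. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.
- Dong, K., Yang, J., and Ma, T. Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. *NeurIPS*, 2021.
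- Dvoretzky, A. Some results on convex bodies and Banach spaces. *Proc. Internat. Sympos. Linear Spaces*, 1961.
- Fang, C., Li, C. J., Lin, Z., and Zhang, T. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- Ghadimi, S. and Lan, G. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.
- Hardt, M. and Rothblum, G. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
- He, C. A stochastic first-order method with multi-extrapolated momentum for highly smooth unconstrained optimization. Preprint, 2024.
- James, R. C. Some self-dual properties of normed linear spaces. *Ann. of Math. Studies* 69, 1972.
- Jiang, R., Jin, Q., and Mokhtari, A. Online learning guided curvature approximation. *COLT*, 2023.
- Jiang, R., Mokhtari, A., and Patitucci, F. Improved complexity for smooth nonconvex optimization: A two-level online learning approach with quasi-Newton methods. *STOC*, 2025.
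- Lei, L., Ju, C., Chen, J., and Jordan, M. Non-convex finite-sum optimization via SCSG methods. *NeurIPS*, 2017.
- Pisier, G. Martingales with values in uniformly convex spaces. *Israel J. Math.*, 1975.
- Srebro, N., Sridharan, K., and Tewari, A. On the universality of online mirror descent. *NeurIPS*, 2011.
- Wang, R. and Klabjan, D. A trainable optimizer. arXiv:2508.01764, 2025.
- Woodworth, B., Mishchenko, K., and Bach, F. Two losses are better than one: Faster optimization using a cheaper proxy. *ICML*, 2023.
- Zhang, W., Gao, W., Ye, Y., and Udell, M. Stochastic gradient methods with online scaling. arXiv:2609.11751, 2026.

## A Proofs

### A.1 Technical Lemmas

**Lemma A.1.** *If $w^+=w-\gamma\widehat G/\|\widehat G\|$ and $e=\widehat G-\nabla F(w)$, then*
$$\|\nabla F(w)\|\le\frac{F(w)-F(w^+)}\gamma+2\|e\|+\frac{L\gamma}2.$$

*Proof.* For $u=-\widehat G/\|\widehat G\|$,
$$\langle\nabla F(w),u\rangle\le-\|\widehat G\|+\|e\|\le-\|\nabla F(w)\|+2\|e\|.$$
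Insert this in $F(w^+)\le F(w)+\gamma\langle\nabla F(w),u\rangle+L\gamma^2/2$. ∎

For any field $V$, define its filtered value along Algorithm 1 by
$$\bar V_1=V(w_1),\qquad \bar V_{t+1}=(1-\beta)\bar V_t+\beta\sum_i\omega_iV(z_{t,i}).$$

**Lemma A.2.** *For all $t$, $\|V(w_t)-\bar V_t\|\le\Lambda h^p[V]_p$.*

*Proof.* By Taylor's theorem, $V(w_t+\tau hu_t)=P(\tau)+\mathcal R(\tau)$, where $\deg P<p$ and $\|\mathcal R(\tau)\|\le[V]_ph^p\tau^p$. Identity (1) gives
$$V(w_{t+1})-\bar V_{t+1}=(1-\beta)(V(w_t)-\bar V_t)+\mathcal R(\beta)-\beta\sum_i\omega_i\mathcal R(i/p).$$
The last two terms have total norm at most $\beta\Lambda h^p[V]_p$. The claim follows by induction. ∎

**The hard family.** All our lower bounds use the following construction. The parameter $m$ equals one except in the last part of Theorem 3.6.

Fix a smooth non-increasing function $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,1/4]$ and zero on $[1/2,\infty)$. Put $C_0=1+\frac12\max|\chi'|$ and $R=4(C_0+3)$. For $y\in\mathbb R^D$, let
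$$a(y)=\chi(\|y\|),\qquad \rho(y)=a(y/R)\,y.$$
Then $\rho(y)=y$ for $\|y\|\le R/4$. Everywhere, $\|\rho\|\le R/2$ and the Jacobian satisfies $\|\rho'\|\le C_0$. Since $a$ is a smooth compactly supported function of $\|y\|^2$, all derivatives of $a$ and $\rho$ are bounded independently of $D$.

Let $\mathcal C\subset\mathbb R^D$ be a finite set of unit vectors at pairwise distance at least one. The variable is $x=(x_1,\dots,x_{km})\in(\mathbb R^D)^{km}$, and we set $x_0=0$. The $km$ layers form $k$ consecutive stages of length $m$.

For layer $j$, let $I_j=\{m\lfloor(j-1)/m\rfloor,\dots,j-1\}$. For a tuple $u=(u_l)_{l\in I_j}$, with $u_0=0$ and the other entries in $\mathcal C$, define
$$a_{j,u}(x)=\prod_{l\in I_j}a(x_l-u_l).$$
A coefficient array $c$ consists of numbers $c_0,c_{j,u}$ and vectors $c'_{j,u}\in\mathbb R^D$. Set
$$\phi_c(x)=\frac{c_0}2\|x\|^2-\sum_{j,u}a_{j,u}(x)\big(Rc_{j,u}+\langle c'_{j,u},\rho(x_j)\rangle\big),$$
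$$|c|=\max_{j,u}\{|c_0|,|c_{j,u}|,\|c'_{j,u}\|\}.$$
The map $c\mapsto\phi_c$ is linear.

For $v\in\mathcal C^{km}$, with $v_0=0$, define $c(v)$ as follows. Put $c_0=1$. For the tuple $u=(v_l)_{l\in I_j}$, put $c_{j,u}=1$ and $c'_{j,u}=v_j$. All other entries are zero. Then
$$f_v:=\phi_{c(v)}=\frac12\|x\|^2-\sum_{i=1}^kU_i,$$
where $U_i$ collects the terms of stage $i$. The function $U_i$ depends on $v$ only through $v_1,\dots,v_{im}$, and it has the factor $a(x_{(i-1)m}-v_{(i-1)m})$.

**Lemma A.3.** *There are constants $A_r\ge1$, depending only on $r$, such that:*

1. *$\|\nabla U_i\|\le A_0m^2$, and $[\nabla\phi_c]_r\le A_rm^{r+2}|c|$ for $r\ge1$;*
2. *$f_v(0)-\inf f_v\le2Rkm$;*
3. *if $\|x_j-v_j\|>1/4$ for some $j$, then $\|\nabla f_v(x)\|>1/4$.*

*Proof.* (1) The open balls of radius $1/2$ around $\mathcal C$ are disjoint. So at any $x$, at most one tuple per layer contributes to the derivatives of $\phi_c$. Its term is a product of at most $m$ gates bounded by one and one further factor. By the product rule, the derivative of order $r+1$ of one stage has norm $O_r(m^{r+2}|c|)$. The case $r=0$ bounds $\nabla U_i$.

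For $r\ge1$, let $\Pi_i$ project onto the layers $(i-1)m,\dots,im$. On unit directions $y^1,\dots,y^{r+1}$, stage $i$ contributes at most
$$O_r(m^{r+2}|c|)\,\|\Pi_iy^1\|\,\|\Pi_iy^2\|.$$
Each layer occurs in at most two projections, so $\sum_i\|\Pi_iy^1\|\|\Pi_iy^2\|\le2$ by Cauchy–Schwarz. The quadratic term adds at most $|c|$.

(2) Each of the $km$ terms subtracted in $f_v$ lies in $[0,3R/2]$.

(3) Take the least such $j$, and let $n=(x_j-v_j)/\|x_j-v_j\|$. The gate product of layer $j$ equals one. Later layers depend on $x_j$ only through $-a(x_j-v_j)$ times a nonnegative factor. Their derivatives along $n$ are therefore nonnegative, and
$$\langle\nabla_{x_j}f_v(x),n\rangle\ge\langle x_j-\rho'(x_j)^\top v_j,n\rangle.$$
If $\|x_j\|\le R/4$, the right side equals $\|x_j-v_j\|>1/4$. Otherwise it is at least $\|x_j-v_j\|-1-C_0\ge R/4-2-C_0=1$. ∎

Now rescale by setting
$$h=\frac{\Delta}{12R\epsilon km},\qquad F_v(w)=6\epsilon h\,f_v(w/h),\qquad V_c(w)=\frac{h^p}{A_pm^{p+2}}(\nabla\phi_c)(w/h).$$
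Lemma A.3 gives $F_v(0)-\inf F_v\le\Delta$ and
$$[V_c]_p\le|c|,\qquad \nabla F_v=V_{\mu_pc(v)},\qquad [\nabla F_v]_r\le\mu_r,\tag{3}$$
where
$$\mu_r=6A_r(12R)^r\,m^{2r+2}\,\frac{k^r\epsilon^{r+1}}{\Delta^r}.\tag{4}$$

**Lemma A.4.** *Let $v$ be random. Suppose that for each $i$, conditionally on $v_1,\dots,v_{(i-1)m}$, no value of $v_{im}$ has probability above $1/(9k^2S)$. Then the functions $F_v$ have oracles satisfying Item 2 of Assumption 3.1 with the following property. Any algorithm making at most $kS/(288A_0^2m^4)$ calls has $\mathbb E\|\nabla F_v(\widehat w)\|>\epsilon$ for some $v$ in the support.*

*Proof.* Work in the coordinates $x=w/h$. Let $i(x)$ be the largest $i\in\{0,\dots,k\}$ with $\|x_{im}-v_{im}\|<1/2$. Stages beyond $i(x)+1$ have zero gradient at $x$.

Define $\pi$ by $1/\pi=1+\sigma^2/(6A_0m^2\epsilon)^2$, and put $U_{k+1}=0$. The oracle draws $Z\sim\operatorname{Bernoulli}(\pi)$ and returns
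$$6\epsilon\Big(x-\sum_{i\le i(x)}\nabla U_i(x)-\frac Z\pi\nabla U_{i(x)+1}(x)\Big).\tag{5}$$
This is unbiased, with variance at most $(6\epsilon A_0m^2)^2(1/\pi-1)=\sigma^2$. The budget $T$ satisfies $T\le k/(8\pi)\le kS/8$.

Regard the output as query $T+1$, and let $\nu_t=Z_1+\dots+Z_{t-1}$. By Markov's inequality, $\nu_{T+1}<k$ with probability at least $7/8$. Fix such a sequence $(Z_t)$ and the algorithm's random seed. Both are independent of $v$.

Consider an auxiliary run in which query $t$ is answered by (5), but with the maximum defining $i(x)$ restricted to $i\le\nu_t$. Given the query, this answer depends only on $v_1,\dots,v_{m\nu_{t+1}}$. By induction, the auxiliary query $x^t$ depends only on $v_1,\dots,v_{m\nu_t}$.

An open ball of radius $1/2$ contains at most one point of $\mathcal C$. Hence, for $i>\nu_t$,
$$\Pr\big(\|x^t_{im}-v_{im}\|<1/2\big)\le\frac1{9k^2S}.$$
The union of these events has probability at most $k(T+1)/(9k^2S)\le1/8$. Outside the union, the auxiliary and true runs coincide, and the output satisfies $\|x^{T+1}_{km}-v_{km}\|\ge1/2$.

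By Lemma A.3, $\|\nabla F_v(\widehat w)\|>3\epsilon/2$ with probability at least $3/4$. The expected norm, averaged over $v$, therefore exceeds $\epsilon$. ∎

Below, $\eta>0$ denotes a sufficiently small constant depending only on $p$.

### A.2 Proof of Theorem 3.2

Put $H=\Lambda h^p$ and $K=\beta T$. Lemma A.2 applied to $G_\theta$ gives $\|\Psi_t\|\le H$.

Let $\xi_{t,i}=g_{t,i}-\nabla F(z_{t,i})$ and $n_t=\bar g_t-\overline{(\nabla F)}_t$. Then
$$n_{t+1}=(1-\beta)n_t+\beta\sum_i\omega_i\xi_{t,i}.$$
The noises are martingale differences, so
$$\mathbb E\|n_{t+1}\|^2\le(1-\beta)^2\mathbb E\|n_t\|^2+\beta^2\Lambda^2\sigma^2.$$
Since $\mathbb E\|n_1\|^2\le\beta\sigma^2$, induction gives $\mathbb E\|n_t\|^2\le\beta\Lambda^2\sigma^2$.

Let $E=\nabla F-G_{\theta^*}$. The filter is linear, so the prediction error is
$$e_t:=\widehat G_t-\nabla F(w_t)=\Psi_t(\theta_t-\theta^*)+\zeta_t,\qquad \zeta_t=n_t+\bar E_t-E(w_t).$$
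Lemma A.2 applied to $E$ gives
$$\mathbb E\|\zeta_t\|^2\le2\beta\Lambda^2\sigma^2+2\delta^2H^2.\tag{6}$$

Line 4 of the algorithm is $\theta_{t+1}=\theta_t-\alpha\Psi_t^*(e_t-\xi_{t,0})$. Let $\mathbb E_t$ condition on the history before the calls of step $t$. Using $\alpha H^2=\beta\le1/2$ and $2\langle e-\zeta,e\rangle\ge\|e\|^2-\|\zeta\|^2$, we obtain
$$\begin{aligned}
\mathbb E_t\|\theta_{t+1}-\theta^*\|^2
&\le\|\theta_t-\theta^*\|^2-2\alpha\langle e_t-\zeta_t,e_t\rangle+\alpha^2H^2(\|e_t\|^2+\sigma^2)\\
&\le\|\theta_t-\theta^*\|^2-\frac\alpha2\|e_t\|^2+\alpha\|\zeta_t\|^2+\alpha\beta\sigma^2.
\end{aligned}$$
Take expectations and sum over $t$. By (6) and $\Lambda\ge2$,
$$\frac1T\sum_t\mathbb E\|e_t\|^2\le\frac{2B^2H^2}K+4\delta^2H^2+5\beta\Lambda^2\sigma^2.\tag{7}$$

Sum Lemma A.1 with $\gamma=\beta h$ and apply Cauchy–Schwarz to the errors. This yields
$$\frac1T\sum_t\mathbb E\|\nabla F(w_t)\|\le\frac\Delta{hK}+\frac{L\beta h}2+4\Lambda h^p\Big(\frac B{\sqrt K}+\delta\Big)+5\Lambda\sigma\sqrt\beta.$$

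The first and last terms are at most $\epsilon/4$ by the choice of $h$ and $\beta$. The second equals $2L\Delta/(\epsilon T)$, which is at most $\epsilon/4$ when $T\ge8\kappa$. The third equals
$$4\Lambda(4\Delta/\epsilon)^p\big(BK^{-p-1/2}+\delta K^{-p}\big).$$
It is at most $\epsilon/4$ once $K$ exceeds a suitable multiple of $K^*$. This holds because $1/\beta=O_p(S)$.

The same estimates show that the right side of (7) is at most $\epsilon^2$. The number of calls is $pT+\lceil1/\beta\rceil=O_p(T)$. ∎

### A.3 Proof of Theorem 3.3

Take $m=1$ and $k=\lfloor\eta\min\{K^*,\kappa\}\rfloor$. Let $\mathcal C$ be an orthonormal set of at least $9k^2S$ vectors. Draw $v_1,\dots,v_k$ independently and uniformly from $\mathcal C$.

Let $X$ be the space of coefficient arrays with the Euclidean norm, and put $G_c=V_c$. Since $|c|\le\|c\|_2$, this is a model of order $p$. It does not depend on $v$.

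By (4) and $k\le\eta\kappa$, we have $\mu_1\le L$. So Item 1 of Assumption 3.1 holds. For Item 3 there are two cases.

- If the first term of $K^*$ is the larger, take $\theta^*=\mu_pc(v)$. Then $G_{\theta^*}=\nabla F_v$, and
$$\|\theta^*\|_2=\mu_p\sqrt{2k+1}=O_p\big(k^{p+1/2}\epsilon^{p+1}/\Delta^p\big).$$
This is at most $B$ for small $\eta$.
- Otherwise take $\theta^*=0$. Then $[\nabla F_v]_p\le\mu_p\le\delta$ for small $\eta$.

Lemma A.4 now gives the lower bound $\Omega(kS)$. ∎

### A.4 Proof of Theorem 3.4

Let $\xi_k=g_k-\nabla F(y_k)$, $\xi_k'=g_k'-\nabla F(z_k)$ and $E=\nabla F-V^*$. By the definition of $u_k$,
$$\begin{aligned}
\|\widehat G_k(z_k)-g_k'\|
&=\langle u_k,\;g_k-g_k'+V_k(z_k)-V_k(y_k)\rangle\\
&=h\big(\ell_k(V_k)-\ell_k(V^*)\big)+\langle u_k,\;E(y_k)-E(z_k)+\xi_k-\xi_k'\rangle.
\end{aligned}$$
Each noise has expected norm at most $\sigma/\sqrt b$, and $\|E(y_k)-E(z_k)\|\le\delta h$. The regret bound holds on every sample path. Therefore
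$$\frac1K\sum_k\mathbb E\|\widehat G_k(z_k)-\nabla F(z_k)\|\le h\Big(\frac{\operatorname{Reg}(K)}K+\delta\Big)+\frac{3\sigma}{\sqrt b}.$$

Sum Lemma A.1 over all $KJ$ steps, with $\gamma=h/J$. Since $z_k$ is uniform among the starting points of round $k$,
$$\frac1K\sum_k\mathbb E\|\nabla F(z_k)\|\le\frac\Delta{hK}+\frac{Lh}{2J}+2h\Big(\frac{\operatorname{Reg}(K)}K+\delta\Big)+\frac{6\sigma}{\sqrt b}.$$
Each term is at most $\epsilon/4$. The algorithm makes $2Kb=O(KS)$ calls. ∎

### A.5 Proof of Theorem 3.5

**Upper bound.** We have $|\ell_k(\nabla f_n)|\le L$. For $N$ experts with losses in $[-L,L]$, exponential weights has regret at most $L\sqrt{2K\log N}$ against every mixture (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Theorem 3.4 thus applies with $K=O(1+\kappa^{2/3}(\log N)^{1/3})$. With $\mathcal V=\{0\}$ and $\delta=L$, it also applies with $K=O(1+\kappa)$.

**Sign coordinates.** Take $p=m=1$ and $k\le\kappa$. Put $W=\lceil9\kappa^2S\rceil$ and $D=\lceil8\log W\rceil$.

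By Hoeffding's inequality, a Hamming ball of radius $D/4$ contains at most a fraction $e^{-D/8}$ of the cube. Greedy selection therefore gives $W$ points of $\{\pm D^{-1/2}\}^D$ at pairwise Euclidean distance at least one. Use them as $\mathcal C$, and draw the $v_j$ independently and uniformly. Lemma A.4 applies.

Given $c$, form $\tilde c\in\mathbb R^P$ by multiplying each $c'_{j,u}$ by $\sqrt D$. Here $P\le1+kW(D+1)$, and
$$|c|\le\|\tilde c\|_\infty,\qquad \tilde c(v)\in\{0,\pm1\}^P.\tag{8}$$
Apart from $c_0$, the vector $\tilde c(v)$ has $D+1$ nonzero entries per layer. For small $\epsilon$ we have $4P\le\epsilon^{-9}$.

**A small dictionary.** Let $P'$ be a power of two, and let $b_1,\dots,b_{P'}$ be the rows of a Hadamard matrix. Every $y\in\mathbb R^{P'}$ satisfies
$$y=\sum_i\frac{\langle b_i,y\rangle}{P'}\,b_i,\qquad \sum_i\frac{|\langle b_i,y\rangle|}{P'}\le\|y\|_2.$$
Padding with zeros shows that the Euclidean unit ball in any dimension at most $P$ lies in the convex hull of at most $4P$ sign vectors.

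Set
$$n_0=\Big\lfloor\frac{\log N}{9\log(1/\epsilon)}\Big\rfloor\ge1,\qquad k=\big\lfloor\eta D^{-1/2}\min\{\kappa,(\kappa^2n_0)^{1/3}\}\big\rfloor,\qquad n=\min\{k,n_0\}.$$
Split the layers into $n$ groups of at most $2k/n$ layers each, and put $c_0$ in the first group. On each group, $\tilde c(v)$ has Euclidean norm at most $r=\sqrt{2k(D+2)/n}$.

Take the product of the Hadamard dictionaries of the groups. This is a set $\mathcal Z\subset\{\pm1\}^P$, independent of $v$, with $|\mathcal Z|\le(4P)^n\le N$ and $\tilde c(v)/r\in\operatorname{conv}\mathcal Z$. Its convex hull also contains zero.

By (4), $\mu_1=O(Lk/\kappa)$. Our choice of $k$ gives $\mu_1r\le L$, both when $n=k$ and when $n=n_0$. Hence $\mu_1\tilde c(v)\in\operatorname{conv}(L\mathcal Z)$.

Take as losses the functions $(h^2/A_1)\phi_c(w/h)$ with $\tilde c\in L\mathcal Z$, repeating some to reach $N$. By (3) and (8), their gradients are $L$-Lipschitz. Every $F_v$ is a mixture of them. Lemma A.4 gives the lower bound $\Omega(kS)$, which is the claim because $D=O(\log(1/\epsilon))$. ∎

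### A.6 Proof of Theorem 3.6

We use four published facts.

- **(Mirror descent.)** If $X$ has an equivalent norm whose modulus of convexity is at least a constant times $t^q$, then mirror descent has regret $O(K^{1-1/q})$ on the unit ball against linear losses of norm at most one (Srebro et al., 2011). This includes $\ell_q$ for $2\le q<\infty$.
- **(Pisier, 1975.)** Every superreflexive space has such a norm for some $q<\infty$.
- **(Dvoretzky, 1961.)** Every infinite-dimensional Banach space contains a 2-isomorphic copy of $\ell_2^P$ for every $P$.
- **(James, 1972.)** If $X$ is not superreflexive, then for every $n$ there are $\theta_1,\dots,\theta_n$ in its unit ball and $\varphi_1,\dots,\varphi_n$ in the dual unit ball with $\varphi_i(\theta_l)=\frac12\mathbf 1\{i\le l\}$.

**Upper bounds.** For a model of order one, the functional $\theta\mapsto\ell_k(G_\theta)$ has norm at most one. With regret $O(K^{1-1/q})$, Theorem 3.4 applies with $K=O(\epsilon^{-2q/(q+1)})$. This proves the upper bounds for $\ell_q$ and for superreflexive spaces. For every $X$, the class $\mathcal V=\{0\}$ gives $O(S\epsilon^{-2})$.

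**Lower bound in Part 1.** Take the model on $\ell_2^P$ from Theorem 3.3 with $B=1/3$. By Dvoretzky's theorem, there is a linear map $\iota:\ell_2^P\to X^*$ with $\|y\|/2\le\|\iota y\|\le\|y\|$.

Define $\Pi:X\to\ell_2^P$ by $\langle\Pi\theta,y\rangle=(\iota y)(\theta)$. Then $\|\Pi\|\le1$, so $\theta\mapsto G_{\Pi\theta}$ is a model on $X$. The image of the unit ball under $\Pi$ is convex and has support function $\|\iota y\|\ge\|y\|/2$. It therefore contains the ball of radius $1/3$. Every hard function is thus represented in the unit ball of $X$, and the bound follows.

**Lower bound in Part 2.** Use the sign coordinates of Section A.5 with $k=\lfloor\eta\epsilon^{-2q/(q+1)}/D\rfloor$. For $\theta\in\ell_q$, let $G_\theta=V_c$, where $\tilde c$ consists of the first $P$ coordinates of $\theta$. By (8), this is a model. The parameter representing $\nabla F_v$ has norm at most
$$\mu_1\big(k(D+2)\big)^{1/q}=O\big(\epsilon^2(kD)^{1+1/q}\big),$$
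which is at most one for small $\eta$. Lemma A.4 gives the bound.

**Lower bound in Part 3.** Suppose $X$ is not superreflexive. Take
$$m=\lceil\log_2(9S\epsilon^{-4})\rceil,\qquad k=\lfloor\eta\epsilon^{-2}/m^4\rfloor.$$
Apply James's theorem with $n=2^{km}$, and put $\varphi_{n+1}=0$. Index the vectors as $\theta_s$, with $s\in\{0,1\}^{km}$ in lexicographic order.

The strings extending a prefix $\tau$ occupy an interval $[i,i')$ of indices. The functional $\psi_\tau=2(\varphi_i-\varphi_{i'})$ therefore satisfies
$$\|\psi_\tau\|\le4,\qquad \psi_\tau(\theta_s)=\mathbf 1\{\tau\text{ is a prefix of }s\}.$$

Let $\mathcal C=\{e_\tau\}$ be an orthonormal set indexed by the nonempty strings of length at most $km$, and put $e_\varnothing=0$. For $\theta\in X$, define an array $c[\theta]$ as follows. Set $c_0=\psi_\varnothing(\theta)$. For each string $\tau$ of length $j-1$, let $u=(e_{\tau_1\cdots\tau_l})_{l\in I_j}$ and set
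$$c_{j,u}=\psi_\tau(\theta),\qquad c'_{j,u}=\psi_{\tau0}(\theta)e_{\tau0}+\psi_{\tau1}(\theta)e_{\tau1}.$$
Distinct strings give distinct tuples, because the last entry of $u$ is $e_\tau$. All other coefficients are zero.

The map $\theta\mapsto c[\theta]$ is linear, and $|c[\theta]|\le4\sqrt2\|\theta\|\le6\|\theta\|$. Thus $G_\theta=V_{c[\theta]}/6$ is a model on $X$.

For $v_j=e_{s_1\cdots s_j}$ we have $c[\theta_s]=c(v)$. By (3), $\nabla F_v=G_{6\mu_1\theta_s}$. By (4), $\mu_1=O(m^4k\epsilon^2)$, so $6\mu_1\le1$ for small $\eta$. Hence every $F_v$ is admissible.

Draw $s$ uniformly. Given $v_1,\dots,v_{(i-1)m}$, the vector $v_{im}$ is uniform on $2^m\ge9k^2S$ values. Lemma A.4 gives
$$Q_X(\epsilon)=\Omega(kS/m^4)=\Omega(S\epsilon^{-2}/m^8).$$
Since $m=O(\log(1/\epsilon))$, the theorem follows. ∎
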